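# The Price of Sequential Draft Selection in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative decoding turns $k$ draft tokens into one exact sample from a large model. The best possible acceptance probability is the value of an optimal transport problem, but the standard algorithms are *sequential*: they accept or discard each draft before reading the next. The best known guarantee for such algorithms is the factor $1-1/e$ proved for the k-Seq algorithm of SpecTr. We determine how much they actually lose. For i.i.d. drafts, the tight approximation ratio is $3/4$ for multi-round rejection sampling, $0.826\ldots$ for k-Seq, and about $0.888$ for the best sequential rule. Moreover, k-Seq is at least as good as multi-round rejection sampling on every instance. For drafts sampled without replacement, or independently from different drafters, the best sequential rule has ratio exactly $3/4$, and we prove that the widely used without-replacement algorithm has ratio at least $1-1/e$. For arbitrarily correlated drafts the best ratio is exactly $1-1/e$. The limits of sequential selection come from a duality with optimal stopping, under which the worst-case loss is the constant of an additive prophet inequality.

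## 1 Introduction

Speculative decoding [1, 2] lets a small model propose tokens that a large model checks in parallel, without changing the output distribution. Sun et al. [3] allowed several drafts per position and cast the choice among them as optimal transport with membership cost (OTM). They also proposed a fast sequential algorithm, k-Seq, and proved that it attains a fraction $1-(1-1/k)^k\ge 1-1/e$ of the optimal acceptance probability.

This bound allows a loss of up to 37%. The loss could come from the analysis, from the particular algorithm, or from reading the drafts one at a time. We separate these three causes.

**Notations.** The vocabulary $\Omega$ is finite. The drafts $X^k=(X_1,\dots,X_k)$ have joint law $P$, and $q$ is the target distribution. The optimal acceptance probability $\alpha=\alpha(P,q)$ is the maximum of $\Pr(Y\in\{X_1,\dots,X_k\})$ over couplings of $X^k\sim P$ and $Y\sim q$. We assume $\alpha>0$ and $k\ge2$. For $H\subseteq\Omega$, let $z(H)$ be the probability that no draft lies in $H$. For a draft distribution $p$ and $\lambda\ge0$, let
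$$G(\lambda)=\sum_x\min\{q(x),\lambda p(x)\},\qquad D(\lambda)=1-G(\lambda)=\sum_x(q(x)-\lambda p(x))^+ .$$
The function $G$ is concave and nondecreasing, and $G(0)=0$. When sampling without replacement, we assume that the support of $p$ has at least $k$ tokens.

**A model of sequential selection.**

- A *sequential rule* is a randomized stopping time $\tau\in\{1,\dots,k,\infty\}$ for the drafts. It may depend on $P$ and $q$.
- Its *accepted measure* is $\nu(x)=\Pr(\tau\le k,\ X_\tau=x)$, and it is *valid* if $\nu\le q$.
- A valid rule outputs $X_\tau$, or a sample from the normalization of $q-\nu$ if $\tau=\infty$. The output then has law $q$.
- Its *acceptance probability* is $\Pr(\tau\le k)$. Discarding a draft is final, so a correction that happens to equal a draft does not count.

We write $\alpha_{\rm seq}$ for the largest acceptance probability of a valid sequential rule. The *ratio* of an algorithm is the infimum, over instances, of its acceptance probability divided by $\alpha$.

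## 2 Previous works and sequential selection

**k-Seq** [3] uses a factor $\rho$ such that $\beta=G(\rho)/\rho$ satisfies
$$1-(1-\beta)^k=\rho\beta. \tag{1}$$
It accepts each i.i.d. draft in turn with probability $\min\{1,q(X_i)/(\rho p(X_i))\}$. Its accepted measure is $\min\{q,\rho p\}$, so its acceptance probability is $\alpha_{\rm KS}=G(\rho)$. The two sides of (1) are monotone in $\rho$ in opposite directions, so all roots give the same value.

**Multi-round rejection sampling** [4] starts from $q_1=q$. Let $p_i$ be the law of $X_i$ given the earlier drafts. Round $i$ accepts with probability $\min\{1,q_i(X_i)/p_i(X_i)\}$, and otherwise sets $q_{i+1}\propto(q_i-p_i)^+$. We denote its acceptance probability by $\alpha_{\rm MR}$. For i.i.d. drafts it is a truncation of greedy rejection sampling [5]. It is also the usual verifier for drafts sampled without replacement [6, 7, 8]. Sun et al. [3] plotted it against k-Seq for Bernoulli distributions and left a general comparison open.

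**Optimal rules.** Ahn et al. [9] improved the transport plans of [3]. QuotaAccept [10] attains $\alpha_{\rm seq}$ for i.i.d. drafts in the model above, and its authors measure the gap to $\alpha$ experimentally. The value $\alpha$ is characterized in [11, 12]. For i.i.d. drafts, non-sequential plans approaching it can be found by convex optimization [13]. Without replacement, [14] gives an exact formula for the acceptance probability of a Gumbel coupling. To our knowledge, no ratio above $1-(1-1/k)^k$ has been proved for a sequential rule, and no constant ratio has been proved for multi-round rejection sampling.

**Prophet inequalities.** Hill and Kertz bounded the difference between the expected maximum of $[0,1]$-valued variables and their optimal stopping value. The sharp constants are $1/4$ for independent variables [15], about $0.111$ for many i.i.d. variables [16], and $(1-1/k)^k$ for $k$ arbitrary variables [17]. Samuel-Cahn [18] extended the first bound to a class of negatively dependent variables. Our i.i.d. analysis uses a continuous limit in the manner of Kertz [19] and of Allaart [20], who bounded the same difference for Poisson arrivals with a finite horizon. Our duality is an analogue of the one between prophet inequalities and online contention resolution [21].

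## 3 Our contributions

We address three questions.

- What are the true ratios of k-Seq and multi-round rejection sampling, and is one always better?
- How much must every sequential rule lose?
- How does that loss depend on the way the drafts are sampled?

Table 1 gives the answers. We first relate sequential selection to optimal stopping (Section 4). This shows that the bound of [3] is exactly the price of sequential selection for *adversarially correlated* drafts. We then find the three constants for i.i.d. drafts (Section 5). Finally we treat different drafters and sampling without replacement (Section 6).

| Drafts | Multi-round | k-Seq | Best sequential rule |
|---|---|---|---|
| i.i.d. | $3/4$ | $0.826\ldots$ | $\approx0.888$ |
| Independent | $3/4$ | – | $3/4$ |
| Without replacement | in $[1-1/e,\ 3/4]$ | – | $3/4$ |
| Arbitrary | – | – | $1-1/e$ |

*Table 1: Ratios, taking the infimum over $k$. Every entry except the interval is tight. The theorems define the constants exactly, and the decimals in this paper are numerical evaluations of those definitions.*

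All results concern selection at a single token position. The exact ratio of multi-round rejection sampling without replacement remains open.

## 4 Sequential selection and optimal stopping

An output that equals a draft either lies outside $H$ or requires some draft to lie in $H$. This gives the standard cut bound (see [3, 12]):
$$\alpha\le q(H^c)+1-z(H)\qquad\text{for all }H\subseteq\Omega. \tag{2}$$

For $f:\Omega\to[0,1]$, let $Z_f=\max_i f(X_i)$. Let $V(f)$ be the maximum of $\mathbb E f(X_\tau)$ over stopping times, with payoff zero when $\tau=\infty$.

**Theorem 1.** *For all $P$ and $q$,*
$$\alpha_{\rm seq}=\min_{f:\Omega\to[0,1]}\Big\{V(f)+\sum_x(1-f(x))q(x)\Big\}. \tag{3}$$
*Consequently, for every $a\in[0,\alpha]$,*
$$a-\alpha_{\rm seq}\le\max_f\Big\{\int_0^1\min\{a,\Pr(Z_f>x)\}\,dx-V(f)\Big\}, \tag{4}$$
*and for every $P$,*
$$\max_q\,(\alpha-\alpha_{\rm seq})=\max_f\,\big(\mathbb EZ_f-V(f)\big).$$

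The proof shows that the additive loss is largest for a *best-of-$k$* target, that is, the law of the draft that maximizes some score.

**Theorem 2.** *For every joint law of $k$ drafts, $\alpha_{\rm seq}\ge(1-(1-1/k)^k)\,\alpha$. For each $k$, some instance attains equality.*

Both proofs are in Appendix A.

## 5 Sequential selection with i.i.d. drafts

In this section $P=p^{\otimes k}$. Let $y_k$ be the root in $(0,1)$ of
$$\sum_{j=0}^{k-1}y^{-j}=\frac{k^k}{(k-1)^{k-1}},\qquad\text{and put }R_k=y_k^k .$$

**Theorem 3.** *The ratio of k-Seq with $k$ drafts is exactly $1-R_k$. The numbers $R_k$ increase to the root $R_\infty=0.1736\ldots$ of $eR\ln(1/R)=1-R$ in $(0,1/e)$.*

**Theorem 4.** *The ratio of multi-round rejection sampling with $k$ i.i.d. drafts is exactly $1-r_k$, where $r_k=\max_{0\le y\le1}y^k(1-y^{k-1})$. We have $r_k\le1/4$ and $r_k\to1/4$. Moreover, for all $p$, $q$ and $k$, its accepted measure is pointwise at most that of k-Seq.*

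The last statement settles the comparison left open in [3]. Both ratios are attained by Bernoulli distributions.

| $k$ | 2 | 4 | 8 | $\infty$ |
|---|---|---|---|---|
| Bound of [3] | 0.750 | 0.684 | 0.656 | 0.632 |
| Multi-round | 0.852 | 0.797 | 0.772 | 0.750 |
| k-Seq | 0.889 | 0.854 | 0.840 | 0.826 |

*Table 2: The earlier guarantee and the tight ratios for i.i.d. drafts.*

**The best sequential rule.** Here we determine the worst-case loss at every value of $\alpha$. Put $T=-\ln(1-\alpha)\in(0,\infty]$ and
$$\Phi(w)=\inf_{0\le t<T}\,(e^{-t}+wt),\qquad 0\le w\le1 .$$
This function is continuous and concave, and it increases strictly from $1-\alpha$ to $1$. It is linear on $[0,1-\alpha]$ and equals $w(1-\ln w)$ afterwards. For $l\in(0,\alpha]$, let
$$J(l)=\int_0^{\Phi^{-1}(1-l)}\frac{dw}{l+\Phi(w)} .$$
Then $J$ is continuous and strictly decreasing, with $J(0+)>1$ and $J(\alpha)=0$. Define $\ell(\alpha)$ by $J(\ell(\alpha))=1$.

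**Theorem 5.** *For i.i.d. drafts and every $k$, $\alpha_{\rm seq}\ge\alpha-\ell(\alpha)$. For every $\alpha\in(0,1]$, there are instances with optimal acceptance probability $\alpha$ that approach this bound as $k\to\infty$. Hence the ratio of the best sequential rule, and so of QuotaAccept, is $1-\sup_\alpha\ell(\alpha)/\alpha$.*

The largest additive loss is $\ell(1)\approx0.111$. This agrees with the Hill–Kertz constant, as Theorem 1 requires. The largest relative loss is about $0.112$ and occurs near $\alpha=0.98$. The proofs for this section are in Appendix B.

## 6 Different drafters and sampling without replacement

These two schemes share a property: the chance of finding a token from a given set is never higher than it was before the first draft.

**Definition 1.** The law $P$ is *depleting* if, for all $H$, all $i\le k$ and all histories $x^i$ of positive probability,
$$\Pr(X_{i+1},\dots,X_k\notin H\mid X^i=x^i)\ge z(H).$$

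**Lemma 1.** *Independent drafts, and drafts sampled from $p$ without replacement, have depleting laws.*

**The greedy rule.** Let $\nu_{i-1}$ be the measure accepted in the first $i-1$ rounds, and let $\mu_i(x)=\Pr(\tau\ge i,\ X_i=x)$. In round $i$, the greedy rule accepts $X_i=x$ with probability
$$\min\{1,\ (q(x)-\nu_{i-1}(x))/\mu_i(x)\}.$$
This rule is valid. For independent drafts we have $\mu_i=\Pr(\tau\ge i)\,p_i$, and it coincides with multi-round rejection sampling.

**Theorem 6.** *For every depleting law, the greedy rule accepts with probability at least $\alpha-\alpha^2/4\ge\frac34\alpha$. For every $k\ge2$ and every $\alpha$, the value $\alpha_{\rm seq}=\alpha-\alpha^2/4$ is attained by independent drafts, and is approached by drafts sampled without replacement.*

So multi-round rejection sampling is worst-case optimal among sequential rules for different drafters, although it is dominated for i.i.d. drafts.

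Without replacement, the greedy rule averages over all histories, and we do not claim that it is efficient. The algorithm used in practice conditions on the history instead. Its residual distribution is then random, and it needs a separate analysis.

**Theorem 7.** *For drafts sampled without replacement, $\alpha_{\rm MR}\ge(1-1/e)\,\alpha$ for all $p$, $q$ and $k$.*

Here $\alpha$ is the optimum for the same without-replacement drafts. The proofs for this section are in Appendix C.

## Appendix A: Duality with optimal stopping

### A.1 Proof of Theorem 1

Take any rule with accepted measure $\nu$. When it would accept $x$, let it do so with probability $\min\{1,q(x)/\nu(x)\}$, and otherwise set $\tau=\infty$. The new rule has accepted measure $\min\{\nu,q\}$. Hence
$$\alpha_{\rm seq}=\max_\nu\sum_x\min\{\nu(x),q(x)\}=\max_\nu\min_f\sum_x\big[f(x)\nu(x)+(1-f(x))q(x)\big], \tag{5}$$
where $\nu$ ranges over the accepted measures of all rules, valid or not. These measures form a polytope, since there are finitely many deterministic rules. The minimax theorem gives (3).

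By (2) with $H=\{f>x\}$,
$$\sum_y(1-f(y))q(y)=\int_0^1q(f\le x)\,dx\ge\int_0^1\big(a-\Pr(Z_f>x)\big)^+dx .$$
Together with (3), this proves (4).

Taking $a=\alpha$ in (4) gives $\alpha-\alpha_{\rm seq}\le\max_f(\mathbb EZ_f-V(f))$. Conversely, given $f$, let $q$ be the law of the first draft that maximizes $f$. Then $\alpha=1$, and (3) gives $\alpha_{\rm seq}\le V(f)+1-\mathbb EZ_f$. ∎

### A.2 Proof of Theorem 2

We use the following result of Hill and Kertz [17]. Any $[0,1]$-valued random variables $Z_1,\dots,Z_k$ satisfy
$$\mathbb E\max_iZ_i-\sup_\tau\mathbb EZ_\tau\le(1-1/k)^k .$$

Condition an optimal coupling on the event $Y\in\{X_1,\dots,X_k\}$, and let $P'$ and $q'$ be the resulting marginals. Then $\alpha(P',q')=1$, $P\ge\alpha P'$ and $q\ge\alpha q'$. By Theorem 1, some rule has an accepted measure $\nu'\le q'$ under $P'$ with mass at least $1-(1-1/k)^k$. Under $P$, the same rule has accepted measure $\nu\ge\alpha\nu'$. Thus $\min\{\nu,q\}\ge\alpha\nu'$, and (5) gives the bound.

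For equality, put $\theta=1-1/k$ and $X_1=\theta^{k-1}$. Let $X_{i+1}$ equal $X_i/\theta$ with probability $\theta$, and $0$ otherwise. This is a martingale, so $f(x)=x$ has $V(f)=\theta^{k-1}$. Its maximum is $\theta^{k-i}$ with probability $\theta^{i-1}/k$ for $i<k$, and is $1$ with probability $\theta^{k-1}$. Hence $\mathbb EZ_f-V(f)=\theta^k$. The best-of-$k$ target therefore has $\alpha=1$ and $\alpha_{\rm seq}\le1-\theta^k$. ∎

## Appendix B: Analysis for i.i.d. drafts

### B.1 Proof of Theorem 3

For $R,t\in[0,1]$, let
$$m_k(R,t)=\big(t+(1-t)R^{1/k}\big)^k .$$
By the binomial theorem, $m_k$ is nondecreasing and concave in $R$. Also $m_k(1,t)=1$.

Write $y=y_k$. The AM–GM inequality, applied to $t(1-y)$ and $k-1$ copies of $y/(k-1)$, gives
$$m_k(R_k,t)=(y+t(1-y))^k\ge\frac{k^k}{(k-1)^{k-1}}\,y^{k-1}\,t(1-y)=t(1-R_k). \tag{6}$$
Equality holds at $t_k=y/((k-1)(1-y))$. At $y=(k-1)/k$, the sum defining $y_k$ is at most $k^k/(k-1)^{k-1}$. So $y_k\le(k-1)/k$, and $t_k\in(0,1]$.

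**Lower bound.** Let $R=(1-\beta)^k=1-\alpha_{\rm KS}$. If $R\le R_k$, then $\alpha_{\rm KS}\ge(1-R_k)\alpha$ because $\alpha\le1$.

Suppose $R>R_k$, and take $H=\{q>\rho p\}$. Since $\rho\beta=q(H^c)+\rho p(H)$, we can write $p(H)=(1-t)\beta$ with $t\in[0,1]$. Then $q(H^c)=t(1-R)$ and $z(H)=m_k(R,t)$. Using (2), concavity and (6) in turn,
$$\frac{\alpha}{\alpha_{\rm KS}}\le t+\frac{1-m_k(R,t)}{1-R}\le t+\frac{1-m_k(R_k,t)}{1-R_k}\le\frac1{1-R_k}.$$

**Tightness.** On $\{0,1\}$, put $\beta=1-y_k$, $p(1)=(1-t_k)\beta$ and $q(0)=p(0)^k=t_k(1-R_k)$. The largest draft has law $q$, so $\alpha=1$. For $\rho=(1-R_k)/\beta$, we have $q(1)\ge\rho p(1)$ and $q(0)=\rho t_k\beta\le\rho p(0)$. Hence $G(\rho)=\rho\beta$, equation (1) holds, and $\alpha_{\rm KS}=1-R_k$.

**The limit.** By (6) and its equality case, $[R_k,1]$ is the set of $R$ for which $m_k(R,t)\ge t(1-R)$ for all $t$. The power means $m_k(R,t)$ decrease to $R^{1-t}$ as $k$ grows. So $R_k$ increases to the least $R$ with $R^{1-t}\ge t(1-R)$ for all $t$. For $0<R\le1/e$,
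$$\min_{0<t\le1}R^{1-t}/t=eR\ln(1/R).$$
Finally, $eR\ln(1/R)-(1-R)$ increases from $-1$ to $1/e$ on this range. ∎

### B.2 Proof of Theorem 4

The following description of the algorithm is also used in Appendix C. Put $W_i=1$ for i.i.d. drafts, and $W_i=1-\sum_{j\le i}p(X_j)$ without replacement. Define the *levels*
$$L_0=0,\qquad L_i=L_{i-1}+D(L_{i-1})/W_{i-1}. \tag{7}$$

**Lemma 2.** *Given the first $i-1$ drafts and their rejection, round $i$ rejects with probability $D(L_i)/D(L_{i-1})$. If it rejects, then $q(X_i)\le L_ip(X_i)$ and $q_{i+1}=(q-L_ip)^+/D(L_i)$.*

*Proof.* We use induction on $i$. On tokens that can still be drawn, $p_i=p/W_{i-1}$, so
$$D(L_{i-1})(q_i-p_i)=(q-L_{i-1}p)^+-(L_i-L_{i-1})p .$$
The positive part of the right side is $(q-L_ip)^+$. On removed tokens, $q_i$, $p_i$ and $(q-L_ip)^+$ all vanish. The rejection probability is the mass of $(q_i-p_i)^+$, and a token is rejected only if $q_i<p_i$ there. All three claims follow. ∎

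For i.i.d. drafts the levels are deterministic, $L_1=1$, and the accepted measure is $\min\{q,L_kp\}$.

**Ratio.** Let $H=\{q>L_kp\}$, $y=1-p(H)$ and $e_i=q(H)-L_ip(H)$. Since $e_i\le D(L_i)$, we have
$$e_{i+1}=e_i-p(H)D(L_i)\le y\,e_i .$$
By (2), $q(H)\le2-\alpha-y^k$. Therefore
$$1-\alpha_{\rm MR}=e_k\le y^{k-1}e_1\le y^{k-1}(1-\alpha+y-y^k).$$
Rearranging gives
$$\alpha_{\rm MR}\ge(1-\alpha)(1-y^{k-1})(1-y^k)+\alpha\big(1-y^k(1-y^{k-1})\big)\ge(1-r_k)\alpha .$$

For tightness, take $p(0)=y$ and $q(0)=y^k$ on $\{0,1\}$, so that $\alpha=1$. The first round rejects with probability $y-y^k$, and later rounds reject exactly the token $0$. The total rejection probability is $y^k(1-y^{k-1})$.

Also $r_k\le\max_yy^k(1-y^k)=1/4$, and the choice $y^k=1/2$ shows that $r_k\to1/4$.

**Comparison with k-Seq.** Let $\rho_i=\sum_{j=0}^{i-1}(1-\beta)^j$, so that $\rho_k=\rho$ by (1). We show by induction that $L_i\le\rho_i$. If $L_{i-1}\le\rho_{i-1}\le\rho$, concavity gives $G(L_{i-1})\ge\beta L_{i-1}$. Hence
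$$L_i=L_{i-1}+1-G(L_{i-1})\le1+(1-\beta)L_{i-1}\le\rho_i .$$
Thus $\min\{q,L_kp\}\le\min\{q,\rho p\}$. ∎

### B.3 Proof of Theorem 5

First let $\alpha<1$, and write $\ell=\ell(\alpha)$. Fix $f$ and define
$$t(x)=\min\{T,-\ln\Pr(Z_f\le x)\},\qquad h(x)=\int_x^1t(u)\,du .$$
The step function $t$ is bounded and nonincreasing, and $\Pr(f(X_1)>x)\ge1-e^{-t(x)/k}$. Let $v:[0,1]\to[0,1]$ solve $v'=h(v)$ with $v(0)=0$. By (4), it suffices to show
$$V(f)\ge v(1)\qquad\text{and}\qquad\int_0^1(1-e^{-t(x)})\,dx\le v(1)+\ell. \tag{8}$$

**The stopping value.** The values with $j$ drafts satisfy $V_0=0$ and $V_{j+1}=\mathbb E\max\{f(X_1),V_j\}$. Suppose $V_j\ge b:=v(j/k)$. Then $V_{j+1}\ge y(1/k)$, where
$$y(s)=b+\int_b^1(1-e^{-st(x)})\,dx .$$
On $[b,1]$, the weight $e^{-st(x)}$ lies in $[0,1]$ and has integral $1-y(s)$. Since $t$ is nonincreasing, its integral against such a weight is smallest when the weight is the indicator of $[y(s),1]$. Thus
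$$y'(s)=\int_b^1t(x)e^{-st(x)}\,dx\ge h(y(s)).$$
As $h$ is Lipschitz, comparison of solutions gives $y(1/k)\ge v((j+1)/k)$. Induction proves the first part of (8).

**The maximum.** Let $w$ solve $w'=\ell+\Phi(w)$ with $w(0)=0$. The equation $J(\ell)=1$ says that $\Phi(w(1))=1-\ell$. For $t\in[0,T]$ and $w\in[0,1]$, the definition of $\Phi$ gives
$$1-e^{-t}\le1-\Phi(w)+wt .$$
Apply this with $w=w(s)$ at $x=v(s)$. Since $v''=-t(v)v'$ almost everywhere,
$$\int_0^{v(1)}(1-e^{-t(x)})\,dx\le\int_0^1\big[(1+\ell-w')v'-wv''\big]ds=(1+\ell)v(1)-w(1)v'(1).$$
On $[v(1),1]$, apply it with $w=w(1)$. That part of the integral is then at most $\ell(1-v(1))+w(1)v'(1)$. Adding the two bounds proves (8).

If $\alpha=1$, use (4) with $a<1$ in place of $\alpha$ to get $\alpha_{\rm seq}\ge a-\ell(a)$. Raising $\alpha$ lowers $\Phi$ and raises $J$, so $\ell(a)\le\ell(1)$. Now let $a\to1$.

**Tightness.** Put $u_0=1-(1-\alpha)^{1/k}$, and cut $[0,u_0]$ into $k^2$ equal intervals. The tokens are these intervals, the interval $(u_0,1]$, and one extra symbol. Draft $i$ is the interval containing $U_i$, where the $U_i$ are independent and uniform on $[0,1]$. The target is the law of the interval containing $\min_iU_i$, replaced by the extra symbol when this minimum exceeds $u_0$. The extra symbol is never drafted, so the optimal acceptance probability is $\alpha$.

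For each grid point $u\le u_0$, we have $G(\lambda)\le\lambda u+\alpha-1+(1-u)^k$. For $t<T$, round $1-e^{-t/k}$ up to a grid point. Taking the infimum over $t$ gives
$$G(kw)\le\alpha-1+\Phi(w)+1/k\qquad(0\le w\le1).$$

Fix $l\in(0,\ell(\alpha))$, and suppose a valid rule accepts with probability at least $\alpha-l+1/k$. Put $S_j=\Pr(\tau>j)$ and $w_j=(S_j+\dots+S_{k-1})/k$, with $w_k=0$. As observed in [10], the probability of accepting $x$ after round $j$ is at most $\min\{q(x),kw_jp(x)\}$. Hence $S_j-S_k\le G(kw_j)$, and so
$$k(w_j-w_{j+1})=S_j\le l+\Phi(w_j).$$
The case $j=0$ gives $w_0\ge\Phi^{-1}(1-l)$. Since $\Phi$ is concave and $w_j-w_{j+1}\le1/k$,
$$J(l)\le\sum_{j=0}^{k-1}\frac{w_j-w_{j+1}}{l+\Phi(w_{j+1})}\le\frac1k\sum_{j=0}^{k-1}\frac{l+\Phi(w_j)}{l+\Phi(w_{j+1})}\le1+\frac{\Phi(1/k)-\Phi(0)}{l}.$$
For large $k$, this contradicts $J(l)>1$. ∎

## Appendix C: Analysis for depleting laws

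### C.1 Proof of Lemma 1

The independent case is immediate. Without replacement, order the support of $p$ by independent exponential clocks with rates $p(x)$. The drafts are distributed as the first $k$ tokens in this order.

Delete the fixed tokens $x_1,\dots,x_i$ from the order. The first $k-i$ remaining tokens have the law of $(X_{i+1},\dots,X_k)$ given $X^i=x^i$. They are all among the first $k$ tokens of the original order, so they avoid $H$ whenever those do. ∎

### C.2 Proof of Theorem 6

**Lemma 3.** *Let $P$ be depleting, and let $\sigma\in\{0,\dots,k\}$ be a randomized stopping time. Let $B$ be the event that one of $X_1,\dots,X_\sigma$ lies in $H$, and let $C\subseteq\{\sigma=k\}\setminus B$. Then*
$$(1-z(H))\Pr(C)\le z(H)\Pr(B).$$

*Proof.* We may take $C=\{\sigma=k\}\setminus B$. Condition on everything observed by time $\sigma$. The probability that all $k$ drafts avoid $H$ is then $1$ on $C$, and at least $z(H)$ outside $B\cup C$. Averaging gives
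$$z(H)\ge\Pr(C)+z(H)\big(1-\Pr(B)-\Pr(C)\big).\qquad∎$$

**Guarantee.** Let $\nu$ be the accepted measure of the greedy rule, and let $H=\{\nu<q\}$. The rejection probability is $R=q(H)-\nu(H)$. A token of $H$ is accepted whenever it is examined, since otherwise its target mass would have been used up.

Apply Lemma 3 with $\sigma=\min\{\tau,k\}$ and $C=\{\tau=\infty\}$. Here $\Pr(B)=\nu(H)$, so $(1-z(H))R\le z(H)\nu(H)$. With (2), this gives
$$R\le z(H)\,q(H)\le\Big(\frac{z(H)+q(H)}2\Big)^2\le\Big(1-\frac\alpha2\Big)^2 .$$

**Tightness.** Take tokens $\mathsf a,\mathsf b,\mathsf c,\mathsf d$ with $q=(\alpha/2,\ \alpha/2,\ 0,\ 1-\alpha)$. Let $X_1=\mathsf a$. Let $X_2=\mathsf b$ with probability $\alpha/2$, and $X_2=\mathsf c$ otherwise.

The optimum is $\alpha$: output $\mathsf b$ whenever it appears, and output $\mathsf a$ on part of the remaining event. A valid sequential rule accepts $\mathsf a$ with some probability $s\le\alpha/2$. Its acceptance probability is at most
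$$s+(1-s)\alpha/2\le\alpha-\alpha^2/4 .$$
For $k>2$, place $k-2$ deterministic drafts of zero target probability in front.

Now sample without replacement with weights $1$, $\delta\alpha/2$, $\delta(1-\alpha/2)$ and $0$ on the four tokens, and weights $\delta^{-1},\dots,\delta^{-(k-2)}$ on the extra ones. As $\delta\to0$, the law of the drafts converges to the one above. By (5), $\alpha_{\rm seq}$ is $1$-Lipschitz in $P$ for total variation. The same holds for $\alpha$, by the analogue of (5) for rules that see all drafts. ∎

### C.3 Proof of Theorem 7

The final level $L_k$ is now random. We apply Lemma 3 at every threshold and obtain a differential inequality for its distribution.

**A change of measure.** Under $\Pr^*$, draw each $X_i$ from its law conditioned on the history and on rejection in round $i$. If $D(L_i)=0$, so that rejection is impossible, halt and keep the level constant from then on. The rejection probabilities in Lemma 2 telescope, so
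$$\Pr(X^i=x^i,\text{ first }i\text{ drafts rejected})=D(L_i)\,{\Pr}^*(X^i=x^i). \tag{9}$$
Let $\Gamma=G(L_k)$ and $M(\gamma)=\mathbb E^*\min\{\Gamma,\gamma\}$. By (9), $\alpha_{\rm MR}=\mathbb E^*\Gamma\ge M(\alpha)$. The function $M$ is Lipschitz, and $M'(\gamma)=\Pr^*(\Gamma>\gamma)$ almost everywhere.

**One threshold.** Fix $\gamma\in(0,\alpha)$ at which this derivative formula holds. Since $G$ is concave and $\sup G=q(\operatorname{supp}p)\ge\alpha$, there is a unique $\lambda$ with $G(\lambda)=\gamma$. Moreover, $L_k\le\lambda$ if and only if $\Gamma\le\gamma$. Put
$$H=\{q>\lambda p\},\qquad d=\alpha-\gamma,\qquad \xi=\alpha-q(H^c).$$
Then $\lambda p(H)=\xi-d$, so $d\le\xi\le\alpha$. By (2), $1-z(H)\ge\xi$.

Run the algorithm, and stop as soon as it accepts or draws a token of $H$. Also stop just before any round $i$ with $L_i>\lambda$. This is a stopping time because $L_i$ depends only on $X^{i-1}$. Let $B$ be as in Lemma 3. Let $C$ be the event that all drafts are rejected and $L_k\le\lambda$.

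By Lemma 2, tokens rejected at levels at most $\lambda$ lie outside $H$. So Lemma 3 applies to $C$ and gives
$$\xi\Pr(C)\le(1-\xi)\Pr(B).$$
By (9),
$$\Pr(C)=\mathbb E^*\big[(1-\Gamma)\mathbf 1\{\Gamma\le\gamma\}\big]=1-M(\gamma)-(1-\gamma)M'(\gamma).$$
If round $i$ is played, it draws a token of $H$ with probability $p(H)/W_{i-1}$. Hence (7) and (9) give
$$\Pr(B)=p(H)\sum_{i=1}^k\mathbb E^*\big[(L_i-L_{i-1})\mathbf 1\{L_i\le\lambda\}\big]\le p(H)\,\mathbb E^*\min\{L_k,\lambda\}\le(\xi-d)\frac{M(\gamma)}\gamma .$$
The last step uses $G(L)\ge\gamma L/\lambda$ for $L\le\lambda$. Combining these,
$$1-M-(1-\gamma)M'\le\frac M\gamma\Big(1+d-\xi-\frac d\xi\Big).$$

Over $0<\xi\le\alpha$, the expression in parentheses is largest at $\xi=\min\{\alpha,\sqrt d\}$. Its value there is $\gamma(1-\alpha+\eta)/\alpha$, where
$$\eta=\frac{\big((\alpha-\sqrt d)^+\big)^2}{\gamma}.$$
With $U=1-M/\alpha$, we obtain for almost every $\gamma\in(0,\alpha)$
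$$(1-\gamma)M'\ge U-(1-U)\eta. \tag{10}$$

**Integration.** Put $s=\sqrt d/\alpha$. If $s\ge1$, then $\eta=0$. If $s<1$, then
$$\frac{\alpha-\sqrt d}{\gamma}=\frac{1-s}{1-\alpha s^2}\le\frac1{1+s}.$$
In both cases $\eta\le\gamma/(1+s)^2$.

Suppose that $U(\alpha)>1/e$. Since $U$ is nonincreasing, $(1-U)/U<e-1<7/4$ on $[0,\alpha]$. So (10) gives
$$\frac{M'}U\ge\frac{1-\frac74\gamma/(1+s)^2}{1-\gamma}.$$
This is at least $1+\frac29\cdot\frac\gamma{1-\gamma}$ when $d\ge\alpha^2/4$, and at least $1$ when $d\ge\alpha^2/9$. On the remaining interval we use $M'\ge0$. Also
$$\int_0^{\alpha-\alpha^2/4}\frac{\gamma\,d\gamma}{1-\gamma}=-2\ln\Big(1-\frac\alpha2\Big)-\alpha+\frac{\alpha^2}4\ge\frac{\alpha^2}2 .$$
Therefore
$$-\alpha\ln U(\alpha)=\int_0^\alpha\frac{M'}U\,d\gamma\ge\alpha-\frac{\alpha^2}9+\frac29\cdot\frac{\alpha^2}2=\alpha ,$$
which contradicts $U(\alpha)>1/e$. Hence $\alpha_{\rm MR}\ge M(\alpha)\ge(1-1/e)\alpha$. ∎
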